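# Sharp Sample Complexity for Topology Estimation in Tree Networks of LTI Systems

Claude

*Autonomous unpublished manuscript*

Abstract— **We find the leading constant of the minimax sample complexity for recovering a tree of unknown LTI systems from one Gaussian sample path. For $p$ nodes, error probability $\delta$ and information gap $\xi$, the threshold solves an explicit scalar equation and is at most $(\sqrt{\log(p^2/\delta)}+\sqrt{\log(p/\delta)})^2/\xi$. An FFT filter bank followed by a depth-first search attains it, and a converse shows that no estimator has a smaller constant. The result needs no normality assumption on spectral estimates, no degree bound and no weak-signal limit. Unknown filters with memory $o(\log(p/\delta))$ cost nothing to first order.**

## I. Introduction

Suppose that every junction of a radial power network carries a sensor, but the wiring diagram has been lost. Each junction sees a filtered, noisy copy of the signal one step upstream, and the filters are unknown as well. For how long must the sensors record before the diagram can be redrawn?

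Tan and Willsky [1] showed that $O(\log^{1+\varepsilon}(p^3/\delta))$ samples suffice for $p$ nodes and error probability $\delta$. Their theorem assumes that the Fisher transform of the estimated coherence is exactly normal, which in reality is only an approximation. It comes with no converse.

This paper makes two contributions. First, we give an efficient algorithm that succeeds with $(1+o(1))N_*$ samples, where $N_*$ is explicit. For fixed $\delta$ and information gap $\xi$,
$$N_*\le(3+2\sqrt2+o(1))\,\frac{\log p}{\xi}.$$
The threshold does not involve the degrees, the gains or the smoothness of the filters. Second, we prove that $N_*$ is the best possible bound of this kind for every $\xi>0$. Our model allows unequal noise spectra and uses a weaker gap condition than [1]. Under the noise model and gap condition of [1], the constant $3+2\sqrt2$ still cannot be lowered.

Materassi and Innocenti [2] proved consistency of a spanning-tree estimator related to that of Chow and Liu [3]. Logarithmic upper and lower bounds for sparse graphs of time series appear in [4]–[6]. Veedu, Deka and Salapaka [7] obtained the order $\Theta(q\log(p/q))$ for acyclic networks of in-degree $q$. They assume equal noise spectra, geometric decay of correlations and a well-conditioned $p\times p$ spectral matrix. For independent samples, Wang et al. [8] found the optimal order for Gaussian trees through partial correlation tests, and Nikolakakis et al. [9] gave rates in terms of an information gap. None of these results identifies a leading constant. The error exponents of [10] concern one algorithm, a fixed tree and independent samples.

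Several of our tools have precedents. Comparing two information estimates through the chain rule is an idea of Bhattacharyya et al. [11]. The $\log\cosh$ rate function of a sample correlation is implicit in Fisher's density [12]. Thresholds that add two square roots occur in variable selection [13], and our hard instances are planted matchings similar to those in [14].

## II. Preliminaries and System Model

Let $\mathcal T$ be a tree on $\{1,\dots,p\}$, $p\ge3$, rooted at node 1 as in [1]. Write $\mathrm{pa}(j)$ for the parent of $j$. The signals obey
$$X_j=h_j*X_{\mathrm{pa}(j)}+W_j,\qquad j\ne1. \tag{1}$$
The filters $h_j$ are causal and stable. The processes $X_1,W_2,\dots,W_p$ are independent, real, centered, stationary and Gaussian, with continuous positive spectral densities. Filters and spectra are unknown. We observe $X[0],\dots,X[N-1]$.

Let $\Phi(\omega)$ be the spectral density matrix and $\gamma_{ij}=\Phi_{ij}/\sqrt{\Phi_{ii}\Phi_{jj}}$ the coherence. By (1), $\Phi(\omega)$ is the covariance of a complex Gaussian vector that is Markov on $\mathcal T$. Hence
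$$\gamma_{ik}=\gamma_{ij}\gamma_{jk}\quad\text{if $j$ lies on the path from $i$ to $k$.} \tag{2}$$

For a positive definite Hermitian matrix $S$, put $J_{ij}(S)=-\frac12\log(1-r^2)$, where $r$ is the modulus of the correlation of coordinates $i$ and $j$. Define $J_{ij|k}(S)$ likewise from the partial correlation given coordinate $k$. These satisfy the chain rule
$$J_{ij}-J_{ik}=J_{ij|k}-J_{ik|j}. \tag{3}$$
The mutual information (MI) rates $I_{ij}$ and $I_{ij|k}$ are the corresponding averages $\frac1\pi\int_0^\pi J(\Phi(\omega))\,d\omega$. Throughout,
$$A=\log(p^2/\delta),\qquad B=\log(p/\delta),\qquad\text{so that } B\le A\le2B.$$

For $\xi>0$, $K>1$ and $\eta\ge0$, set $\kappa=1-1/K$. Let $\mathfrak N(\xi,K,\eta)$ be the class of networks with the following properties.

- **(A1) Gap.** If $j$ is a child of $i$ and $k$ is a child of $j$, then $\min\{I_{ij},I_{jk}\}-I_{ik}\ge\xi$.
- **(A2) Local bounds.** Every edge has $|\gamma_{ij}(\omega)|^2\le\kappa$ for all $\omega$. Every node has $\max_\omega\Phi_{ii}\le K\min_\omega\Phi_{ii}$.
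- **(A3) Memory.** We have $w(1/B)\le\eta$. Here $w(t)$ is the largest change of any $\log\Phi_{ii}$, or of any edge coherence, between frequencies at distance at most $t$.

The sample complexity $N(p,\delta)$ is the least $N$ for which some estimator returns $\mathcal T$ with probability at least $1-\delta$ on every network of the class.

The gap condition of [1] asks that $I_{ij}-I_{kl}\ge\xi$ for every non-edge $(k,l)$ and every edge $(i,j)$ on its path. We call this the *full gap condition*. It implies (A1). Conditions (A2) and (A3) replace the normality assumption of [1], together with the smoothness and uniformity in $p$ used in its proof. They hold for every fixed network once $K$ and $B$ are large.

In [1], all noises are white with the same power $\sigma^2$. Then the edge into $j$ has squared coherence $1-\sigma^2/\Phi_{jj}$, so (A2) holds if all node spectra lie in $[\sigma^2,K\sigma^2]$. Suppose also that the root is white and the filters have at most $d$ taps. Bernstein's inequality gives
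$$|(\log\Phi_{jj})'|\le2K^2d+\kappa\,|(\log\Phi_{ii})'|,\qquad i=\mathrm{pa}(j),$$
and hence $w(t)=O_K(dt)$. Thus (A3) admits any filter length $d=o(B)$.

## III. An Algorithm to Estimate the Topology Via Depth-First Search

The algorithm takes a threshold $\tau>0$, an excess bandwidth $\alpha\in(0,1/3]$ and integers $G\ge1$, $L\ge3$. Fix a real Schwartz function $\phi$ with orthonormal integer translates whose Fourier transform is supported in $[-(1+\alpha)\pi,(1+\alpha)\pi]$. This is a Meyer scaling function [15]: take $\hat\phi$ smooth and even with $\sum_k\hat\phi(\omega+2\pi k)^2=1$. Put
$$R=\Big\lfloor\frac N{L+2G}\Big\rfloor,\qquad M=\Big\lfloor\frac R{2+2\alpha}\Big\rfloor,\qquad\omega_m=\frac{\pi(m+1/2)}M,$$
$$u_{m,l}[n]=R^{-1/2}\phi(n/R-l)\,e^{-\mathrm i\omega_mn}.$$

1) For $0\le m<M$ and $G\le l<G+L$, compute
$$Z_{m,l}=\sum_{n=0}^{N-1}u_{m,l}[n]X[n].$$

2) Form the overlapping-window estimates $\hat\Phi_m=\frac1L\sum_lZ_{m,l}Z_{m,l}^*$, as in Welch's method [16].

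3) Whenever an MI rate is needed, estimate it by $\hat I=\frac1M\sum_mJ(\hat\Phi_m)$.

4) Mark node 1 and call Explore(1), which is defined as follows.

> **Explore($i$).** An unmarked node $j$ is a *candidate* if $i=1$, or if $\hat I_{ij|g}>\tau$, where $g$ is the recorded parent of $i$. While there is a candidate, choose one that maximizes $\hat I_{ij}$, mark it, record $i$ as its parent and call Explore($j$).

5) Output the tree $\hat{\mathcal T}_N$ of recorded edges.

The search is arranged so that, although about $p^2$ estimates must stay below $\tau$, only $O(p)$ must rise above it. The optimal constant depends on this asymmetry. We keep $L$ constant and let $M$ grow linearly in $N$, whereas [1] takes $M=L^\varepsilon$. This is what permits long filters.

**Proposition 3.1 (Computational Complexity):** For fixed $\alpha,G,L$ and tabulated windows, the algorithm uses $O(p^2N+pN\log N)$ operations.

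*Proof.* Step 1 takes $O(N\log N)$ operations per node, by folding each windowed signal and applying an FFT of length $2M$. Step 2 takes $O(p^2N)$. The search evaluates $O(p^2)$ rates at cost $O(M)$ each and scans the nodes fewer than $2p$ times. ∎

## IV. Sample Complexity and Outline of the Proof

For $x,y\ge0$ define
$$F(x,y)=x+y+\log\Big(1+\sqrt{(1-e^{-2x})(1-e^{-2y})}\Big).$$
This function is continuous and strictly increasing in each variable. It is concave, because a geometric mean of nonnegative concave functions is concave. Also
$$x+y\le F(x,y)\le(\sqrt x+\sqrt y)^2.$$
Let $N_*$ be the unique positive solution of
$$F\big(A/N_*,\,B/N_*\big)=\xi, \tag{4}$$
and set $\tau=A/N_*$ and $\beta=B/N_*$. Then
$$\frac{A+B}\xi\le N_*\le\frac{(\sqrt A+\sqrt B)^2}\xi. \tag{5}$$
The pair $(\tau,\beta)$ lies on the compact arc $\mathcal C=\{F(\tau,\beta)=\xi,\ \beta\le\tau\le2\beta\}$, on which $\xi/6\le\beta\le\xi/2$.

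### A. The Sharp Threshold

We assume $\delta\le\delta_0$ for a fixed $\delta_0<1$. "Large $B$" means larger than a number that depends only on the fixed constants. This covers both $p\to\infty$ and $\delta\to0$.

**Theorem 4.1 (Sample Complexity):** Fix $\xi>0$ and $\varepsilon\in(0,1)$.

(a) For every $K>1$ there are $\eta>0$ and $\alpha,G,L$, depending only on $(\xi,K,\varepsilon)$, with the following property. For large $B$ and
$$N\ge(1+\varepsilon)N_*,$$
the algorithm has $\mathbb P(\hat{\mathcal T}_N\ne\mathcal T)\le\delta$ on all of $\mathfrak N(\xi,K,\eta)$.

(b) If $\kappa>2(1-e^{-2\xi})$, then for every $\eta\ge0$ and large $B$,
$$N(p,\delta)>(1-\varepsilon)N_*.$$

(c) For arbitrary $\xi$, the same lower bound holds for all $K\ge K_0(\xi,\varepsilon)$, every $\eta>0$ and large $B$.

Thus, under the condition in (b), for example when $\xi\le\kappa/4$,
$$N(p,\delta)=(1+o(1))\,N_*\qquad\text{as }p/\delta\to\infty\text{ and }\eta\to0.$$
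Part (b) is proved with memoryless networks, so the unknown dynamics are free to first order.

For fixed $\delta$, we have $N_*\sim(\log p)/x$, where $F(2x,x)=\xi$. The ratio $\xi/x$ tends to $3+2\sqrt2$ as $\xi\to0$ and to $3$ as $\xi\to\infty$. For fixed $p$ and $\delta\to0$, we have $N_*\sim2\log(1/\delta)/\log\frac{1+e^\xi}2$.

The scale $1/B$ in (A3) cannot be replaced by $o(1/B)$. To see this, take a path with $X_j[n]=\sqrt\kappa X_{\mathrm{pa}(j)}[n-d]+W_j[n]$, unit white noises and a white root of variance $K$. Its gap is $\frac12\log(1+\kappa)$, and $w(t)\le dt$. For $d=\lceil2N_*\rceil=O(B)$, the law of the first $d$ samples does not depend on the order of the nodes.

The next result concerns the narrower setting of [1].

**Proposition 4.2 (Equal White Noises):** Let $e^{2\xi}-1\le\kappa^2$. Restrict the class to networks with unit white noises that satisfy the full gap condition. For every $\varepsilon\in(0,1)$ and large $B$, the sample complexity of this subclass exceeds
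$$(1-\varepsilon)\,\kappa(1-\xi)\,\frac{(\sqrt A+\sqrt B)^2}\xi.$$

By (5), the algorithm is asymptotically optimal on this subclass up to the factor $\kappa(1-\xi)$. In particular, $3+2\sqrt2$ is the smallest constant valid there for all $\xi$ and $K$.

### B. Proof Outline

The proof uses five lemmata, which are proved in the Appendix. The first is a deterministic substitute for normality of the Fisher transform. For positive definite Hermitian matrices of size $n$, let
$$D(S\|\Sigma)=\tfrac12\big[\operatorname{tr}(\Sigma^{-1}S)-n-\log\det(\Sigma^{-1}S)\big].$$

**Lemma 4.3 (Triangle Inequality for MI):** Let $S,\Sigma$ be $3\times3$ and let $J$ be $J_{ij}$ or $J_{ij|k}$. Then
$$J(\Sigma)\le F\big(J(S),D(S\|\Sigma)\big),\qquad J(S)\le F\big(J(\Sigma),D(S\|\Sigma)\big).$$

Since $F$ is concave, these inequalities survive averaging over frequency. This is why no filter shape is harder than a flat one. The next lemma controls the averaged divergence. Put
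$$\bar\phi(b)=\sup_{[b,b+1]}|\phi|,\qquad\theta_G=\sqrt2\sum_{|b|>G}\bar\phi(b).$$
Note that $\theta_G\to0$ as $G\to\infty$.

**Lemma 4.4 (Concentration of MI Rates):** Assume (A2) and $1\le R\le4M$. There is a constant $C_K$ such that the following holds whenever $\nu:=C_K(w(\pi/M)+\theta_G)\le1/2$. For every three nodes there is a random variable $\Delta\ge0$ with
$$\mathbb P(\Delta\ge x)\le\exp\big(9\nu ML+6M\log L-2M(L-3)x\big), \tag{6}$$
such that every MI rate $I$ among these nodes satisfies
$$I\le F(\hat I,\Delta)+\nu,\qquad\hat I\le F(I+\nu,\Delta). \tag{7}$$

This gives the two error exponents of the threshold test.

**Lemma 4.5 (Errors of the Threshold Test):** Given $\xi,K$ and $\lambda\in(0,1/2)$, there are $\nu_0,\eta>0$ and $\alpha,G,L$ such that, for large $B$ and $N\ge N_*$, every MI rate of every network in $\mathfrak N(\xi,K,\eta)$ satisfies
$$I\le\nu_0\ \Longrightarrow\ \mathbb P(\hat I>\tau)\le e^{-(1-2\lambda)N\tau},$$
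$$I\ge\xi\ \Longrightarrow\ \mathbb P(\hat I\le\tau)\le e^{-(1-2\lambda)N\beta}.$$

We then count the tests on which the search depends.

**Lemma 4.6 (Correctness of the Search):** Assume (A1) and (A2), and choose an integer $d_0\ge1$ with $-\frac12\log(1-\kappa^{d_0})\le\nu_0$. There are two nonrandom lists of MI rates. The *low list* has at most $p^2$ entries, each at most $\nu_0$. The *high list* has at most $(d_0+2)p$ entries, each at least $\xi$. If $\hat I\le\tau$ on the low list and $\hat I>\tau$ on the high list, then $\hat{\mathcal T}_N=\mathcal T$.

All the lower bounds use one family of networks. Let $X_1$ be unit white noise. Choose disjoint sets $\mathcal V_1,\mathcal V_2$ of non-root nodes, each of size $n_0=\lfloor(p-1)/2\rfloor$. Fix a gain $a$, a filter $h$ and variances $v_1,v_2$. To a partial matching $\mu$ between $\mathcal V_1$ and $\mathcal V_2$, associate the network
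$$\begin{aligned}
X_i&=aX_1+W_i,&&i\in\mathcal V_1,\\
X_j&=h*X_i+W_j,&&(i,j)\in\mu,\\
X_j&=a\,h*X_1+W_j,&&j\in\mathcal V_2\text{ unmatched.}
\end{aligned} \tag{8}$$
All noises are white. A matched pair has noise variances $(v_1,v_2)$, and every other node has noise variance 1. A leftover node is treated as an unmatched member of $\mathcal V_1$.

Let $P_0$ be the standard Gaussian law on $\mathbb R^{2N}$. Let $P_1$ be the law of $N$ samples of $(W_i,\,h*W_i+W_j)$ for a matched pair.

**Lemma 4.7 (Converse for Planted Matchings):** Fix $\lambda\in(0,1)$ and $C>1$, and let $N\le CB$. Suppose that a centered Gaussian law $Q$ satisfies
$$\mathrm{KL}(Q\|P_0)\le(1-\lambda)A,\qquad\mathrm{KL}(Q\|P_1)\le(1-\lambda)B,$$
and that the covariances of $Q$ and $P_1$ have eigenvalues in $[1/C,C]$. Then, for large $B$, every estimator errs with probability greater than $\delta$ on some network (8). The filter $h$ need not be causal.

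## V. Conclusion

Equation (4) gives the first-order sample complexity of topology estimation in tree networks of LTI systems, and an algorithm quadratic in $p$ attains it. Three questions remain. Under equal white noises and the full gap condition, our bounds still differ by a factor of up to $\kappa(1-\xi)$. For fixed $K$ with $\kappa\le2(1-e^{-2\xi})$, a smaller constant that depends on $K$ may be attainable. Finally, we have not treated gaps that shrink with $p$.

## Appendix

### Proof of Lemma 4.3

Write $\ell(z)=\log\cosh z$. Since $\cosh(z+z')=\cosh z\cosh z'\,(1+\tanh z\tanh z')$,
$$F(\ell(z),\ell(z'))=\ell(z+z'),\qquad z,z'\ge0. \tag{9}$$

The quantity $2D(S\|\Sigma)$ is the relative entropy between two circular complex Gaussian laws. It does not increase when a coordinate is dropped. It also does not increase when both matrices are replaced by their conditional covariances given coordinate $k$. This follows from the chain rule for relative entropy, after discarding the nonnegative contributions of coordinate $k$ and of the conditional means. It therefore suffices to treat $2\times2$ matrices.

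Let $r=\tanh z$ and $\rho=\tanh\zeta$ be the moduli of the correlations of $S$ and $\Sigma$, so that $J(S)=\ell(z)$ and $J(\Sigma)=\ell(\zeta)$. Put $y=\sqrt{S_{11}S_{22}/(\Sigma_{11}\Sigma_{22})}$. The inequality of arithmetic and geometric means gives
$$\operatorname{tr}(\Sigma^{-1}S)\ge2y\,\frac{1-r\rho}{1-\rho^2},\qquad\text{while}\qquad\det(\Sigma^{-1}S)=y^2\,\frac{1-r^2}{1-\rho^2}.$$
Minimizing over $y>0$ yields
$$D(S\|\Sigma)\ge\log\frac{1-r\rho}{\sqrt{(1-r^2)(1-\rho^2)}}=\ell(\zeta-z).$$
Now apply (9) to $\zeta\le z+|\zeta-z|$ and to $z\le\zeta+|\zeta-z|$. ∎

### Proof of Lemma 4.4

Restrict all vectors and matrices to the three nodes. Rescaling a signal changes neither $I$ nor $\hat I$, so assume $1\le\Phi_{ii}\le K$.

*Step 1: Regularity.* If one of the nodes lies on the path between the other two, then by (2) and (A2) the coherence matrix has determinant at least $K^{-2}$. Its trace is 3. Otherwise the three paths meet at a fourth node $o$, and the coherence matrix equals
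$$vv^*+\operatorname{diag}(1-|v_i|^2)\succeq K^{-1}\mathrm{Id},\qquad v_i=\gamma_{io}.$$
In both cases
$$(9K^2)^{-1}\mathrm{Id}\preceq\Phi(\omega)\preceq3K\,\mathrm{Id}. \tag{10}$$
By (2), the coherence across $d$ edges changes by at most $d\kappa^{(d-1)/2}w(t)\le2Kw(t)$ over a frequency step $t$. Hence
$$\|\Phi(\omega)-\Phi(\omega')\|=O_K\big(w(|\omega-\omega'|)\big). \tag{11}$$
Each $J$ is Lipschitz on the compact convex set (10). So, for $C_K$ large, the Riemann sum $\bar I=\frac1M\sum_mJ(\Phi(\omega_m))$ satisfies $|\bar I-I|\le\nu$.

*Step 2: Comparison with independent vectors.* Let $\Sigma$ be the covariance of the $6ML$ real coordinates of $(Z_{m,l})$. Let $\Sigma_0$ be the same covariance for independent circular Gaussian vectors $Z_{m,l}\sim\mathcal{CN}(0,\Phi(\omega_m))$. We show that
$$(1-\nu)\Sigma_0\preceq\Sigma\preceq(1+\nu)\Sigma_0. \tag{12}$$

Extend the definitions to $-M\le m<M$, so that $u_{-1-m,l}=\bar u_{m,l}$. Write $\tilde u(\omega)=\sum_nu[n]e^{\mathrm i\omega n}$. Since $(1+\alpha)\pi/R\le\pi/(2M)$, the function $\tilde u_{m,l}$ is supported in the band $[\pi m/M,\pi(m+1)/M]$. The $u_{m,l}$ are orthonormal in $\ell^2(\mathbb Z)$, by the sampling theorem within a band and by disjoint supports across bands.

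Every real linear functional of $(Z_{m,l})$ has the form $Y=2\operatorname{Re}\sum_{m\ge0,l}y_{m,l}^TZ_{m,l}$ with $y_{m,l}\in\mathbb C^3$. Put $y_{-1-m,l}=\bar y_{m,l}$ and $f=\sum_{m,l}y_{m,l}u_{m,l}$, where $m$ now runs over all $2M$ bands. Then $f$ is real, $\|f\|^2=\sum_{m,l}\|y_{m,l}\|^2$ and $Y=\sum_{n=0}^{N-1}f[n]^TX[n]$.

Let $Y'$ be the same sum over all $n\in\mathbb Z$. Its variance is $\frac1{2\pi}\int_{-\pi}^\pi\tilde f^T\Phi\,\overline{\tilde f}$. Replacing $\Phi$ by $\Phi(\omega_m)$ on each band turns this integral into
$$V_0=\sum_{m,l}y_{m,l}^T\Phi(\omega_m)\bar y_{m,l},$$
which is the variance of $Y$ under $\Sigma_0$. By (10) and (11),
$$V_0\ge\frac{\|f\|^2}{9K^2},\qquad|\operatorname{Var}Y'-V_0|=O_K\big(w(\pi/M)\big)\|f\|^2. \tag{13}$$

To bound the truncation error, write
$$f[n]=\sum_lR^{-1/2}\phi(n/R-l)\,g_l[n],\qquad g_l[n]=\sum_my_{m,l}e^{-\mathrm i\omega_mn},$$
and let $e_l^2=\sum_m\|y_{m,l}\|^2$. On any $2M$ consecutive integers, $g_l$ has energy $2Me_l^2$. On a block $[bR,(b+1)R)$ its energy is therefore at most $4Me_l^2\le2Re_l^2$. So the norm of $f$ on that block is at most $\sqrt2\sum_l\bar\phi(b-l)e_l$.

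A block containing a time outside $[0,N)$ has $|b-l|>G$ for all $l$. By Young's convolution inequality, the norm of $f$ outside $[0,N)$ is at most $\theta_G\|f\|$. Thus $\operatorname{Var}(Y-Y')\le3K\theta_G^2\|f\|^2$. Together with (13), this proves (12) for $C_K$ large. In particular $(Z_{m,l})$ has a density, so each $\hat\Phi_m$ is almost surely positive definite.

*Step 3: The tail bound.* Let $S$ be the average of $L$ outer products of independent $\mathcal{CN}(0,\mathrm{Id}_3)$ vectors. It has the complex Wishart density [17]
$$c_L(\det S)^{L-3}e^{-L\operatorname{tr}S},\qquad c_L=\frac{L^{3L}}{\pi^3(L-1)!\,(L-2)!\,(L-3)!}.$$
Using $(L/e)^L\le L!$, we get
$$\mathbb E\,e^{2(L-3)D(S\|\mathrm{Id})}=e^{-3(L-3)}\frac{c_L}{c_3}\le2(e/3)^9L^6\le L^6.$$

Define
$$\Delta=\frac1M\sum_{m=0}^{M-1}D\big(\hat\Phi_m\,\big\|\,(1+\nu)\Phi(\omega_m)\big).$$
Under the Gaussian law with covariance $(1+\nu)\Sigma_0$, the summands are independent copies of $D(S\|\mathrm{Id})$. Under that law, Markov's inequality bounds the probability of $\{\Delta\ge x\}$ by $L^{6M}e^{-2M(L-3)x}$. By (12), the true density is everywhere at most
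$$\Big(\frac{1+\nu}{1-\nu}\Big)^{3ML}\le e^{9\nu ML}$$
times the density of that law. This proves (6).

Finally, apply Lemma 4.3 in each band, noting that $J$ is unchanged by the factor $1+\nu$. Jensen's inequality gives $\bar I\le F(\hat I,\Delta)$ and $\hat I\le F(\bar I,\Delta)$. With Step 1, this is (7). ∎

### Proof of Lemma 4.5

We have $F(0,y)=y$. By continuity, strict monotonicity and compactness, there is $\nu_0\in(0,1/2)$ such that, on all of $\mathcal C$,
$$F(2\nu_0,(1-\lambda)\tau)\le\tau,\qquad F(\tau,(1-\lambda)\beta)<\xi-\nu_0.$$
Suppose $\nu\le\nu_0$. By (7), the first error in the lemma forces $\Delta\ge(1-\lambda)\tau$, and the second forces $\Delta\ge(1-\lambda)\beta$.

We have $2ML\le N$, and as $N\to\infty$,
$$\frac{2M(L-3)}N\to\frac{L-3}{(1+\alpha)(L+2G)}.$$
Subadditivity of $w$ gives $w(\pi/M)\le\lceil\pi B/M\rceil\eta$. The ratio $B/M$ is bounded for fixed $\alpha,G,L$, because $N\ge2B/\xi$.

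Choose, in this order, $\alpha$ small, $G$ large, $L$ large and $\eta$ small. For large $B$ we can then ensure $R\le4M$ and
$$\nu\le\nu_0,\qquad\frac{2M(L-3)}N\ge1-\frac\lambda2,\qquad\frac92\nu+\frac{3\log L}L\le\frac{\lambda\xi}{12}.$$
Since $\lambda\xi/12\le\lambda\beta/2\le\lambda\tau/2$, both bounds follow from (6). ∎

### Proof of Lemma 4.6

We first show that the following three conditions imply success.

- (i) If $i\ne1$ and $j\ne\mathrm{pa}(i)$ lies outside the subtree of $i$, then $\hat I_{ij|\mathrm{pa}(i)}\le\tau$.
- (ii) If $i\ne1$ and $j$ is a child of $i$, then $\hat I_{ij|\mathrm{pa}(i)}>\tau$.
- (iii) If $j$ is a child of $i$ and $k$ is a proper descendant of $j$, then $\hat I_{ij}>\hat I_{ik}$.

Suppose Explore($i$) is called with the correct parent recorded and with no proper descendant of $i$ marked. We claim that it marks exactly the proper descendants of $i$, each with its correct parent. We use induction on the height of $i$.

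Assume that, at the start of an iteration, the marked proper descendants of $i$ form a union of complete subtrees of its children. This is true initially. By (i), every candidate is a descendant of $i$. By (ii), every unmarked child is a candidate. Both facts are trivial at the root. A candidate that is not a child lies below an unmarked child, which has a larger score by (iii). So a child is selected, and by induction its subtree is completed correctly. The assumption is preserved, and the loop stops exactly when no unmarked child remains. Taking $i=1$ gives $\hat{\mathcal T}_N=\mathcal T$.

We now build the lists. The rates in (i) vanish by (2) and go on the low list. The rates in (ii) equal $I_{ij}-I_{\mathrm{pa}(i)j}\ge\xi$ by (3) and (A1). They go on the high list, and there are at most $p$ of them.

An instance of (iii) is determined by the pair $(i,k)$. There are two cases.

*The distance from $i$ to $k$ is at most $d_0$.* Put $I_{ik|j}=0$ on the low list and $I_{ij|k}$ on the high list. If $k'$ is the child of $j$ on the way to $k$, then (2) and (3) give
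$$I_{ij|k}=I_{ij}-I_{ik}\ge I_{ij}-I_{ik'}\ge\xi.$$
Identity (3) also holds for the estimates, so $\hat I_{ij|k}>\tau\ge\hat I_{ik|j}$ implies (iii). Each $k$ has at most $d_0$ such ancestors $i$, so this case adds at most $d_0p$ high entries.

*The distance exceeds $d_0$.* Then $I_{ik}\le\nu_0$ by (2) and (A2), while $I_{ij}\ge\xi$ by (A1). Put these rates on the low and high lists respectively. The high entry depends only on the edge $(i,j)$, so this case adds at most $p$ distinct high entries.

Each ordered pair of nodes contributes at most one low entry. ∎

### Proof of Lemma 4.7

Give the estimator the entire path of $X_1$. Subtract $aX_1$ from the signals in $\mathcal V_1$ and $a\,h*X_1$ from those in $\mathcal V_2$. The residuals are independent of $X_1$. Their law under $\mu$ has density $\prod_{e\in\mu}\Lambda_e$ with respect to their law under the empty matching, where $\Lambda_e$ is $dP_1/dP_0$ evaluated on the pair $e$.

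Suppose that some estimator has error probability at most $\delta$ for every $\mu$. Let $E_\mu$ be the event that it outputs the tree of $\mu$. These events are disjoint. Let $\mathcal M_k$ be the set of matchings of size $k$, and take $k=\lceil n_0/2\rceil\ge p/8$. Then
$$\frac{|\mathcal M_k|}{|\mathcal M_{k-1}|}=\frac{(n_0-k+1)^2}k\ge k.$$
Put $\vartheta=1-\delta_0$, $t=\vartheta k$ and $f_e=\min\{1,t/\Lambda_e\}$. Under $\mu$, the variables $f_e$ with $e\in\mu$ are independent, with common mean
$$q=\int\min\{dP_1,\,t\,dP_0\}.$$

For $\mu\in\mathcal M_k$, a change of measure gives
$$\begin{aligned}
t\sum_{e\in\mu}\mathbb P_{\mu\setminus e}(E_\mu)&\ge\mathbb E_\mu\Big[\mathbf 1_{E_\mu}\sum_{e\in\mu}f_e\Big]\\
&\ge\mathbb E_\mu\Big[\mathbf 1_{E_\mu}\Big(1-\prod_{e\in\mu}(1-f_e)\Big)\Big]\ge1-(1-q)^k-\delta.
\end{aligned}$$
Sum over $\mu\in\mathcal M_k$. For fixed $\mu'\in\mathcal M_{k-1}$, the events $E_\mu$ with $\mu\supset\mu'$ are disjoint error events. So the left side sums to at most $t\delta|\mathcal M_{k-1}|\le\vartheta\delta|\mathcal M_k|$. It follows that $1-e^{-kq}\le(1+\vartheta)\delta\le1-\vartheta^2$, and therefore
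$$kq\le2\delta/\vartheta^2. \tag{14}$$

Under $Q$, both $\log(dQ/dP_0)$ and $\log(dQ/dP_1)$ are, up to constants, Gaussian quadratic forms with $2N$ bounded eigenvalues. Their variances are $O(B)$. By Chebyshev's inequality, for large $B$ there is an event of $Q$-probability at least $1/2$ on which they are at most $(1-\lambda/2)A$ and $(1-\lambda/2)B$ respectively. Integrating over this event gives
$$q\ge\tfrac12\min\big\{e^{-(1-\lambda/2)B},\,te^{-(1-\lambda/2)A}\big\}\ge\frac{\vartheta\delta}{16p}\,e^{\lambda B/2}.$$
Hence $kq\ge\vartheta\delta e^{\lambda B/2}/128$, which contradicts (14) for large $B$. ∎

### Proof of Theorem 4.1

*Part (a).* Choose $\lambda$ with $(1-2\lambda)(1+\varepsilon)=1+\varepsilon/2$. Lemmata 4.5 and 4.6 and a union bound give
$$\begin{aligned}
\mathbb P(\hat{\mathcal T}_N\ne\mathcal T)&\le p^2e^{-(1+\varepsilon/2)A}+(d_0+2)\,p\,e^{-(1+\varepsilon/2)B}\\
&\le(d_0+3)\,e^{-\varepsilon B/2}\,\delta.
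\end{aligned}$$
This is at most $\delta$ for large $B$.

*The construction for (b) and (c).* Let $\xi'>\xi$ be the minimum of $F((1+\varepsilon/2)\tau,(1+\varepsilon/2)\beta)$ over $\mathcal C$. Fix $\zeta>0$ with $\xi<\ell(\zeta)\le\xi'$. By (9), for each $(p,\delta)$ there is $z\in[0,\zeta]$ with
$$\ell(z)\le(1+\varepsilon/2)\tau,\qquad\ell(\zeta-z)\le(1+\varepsilon/2)\beta. \tag{15}$$
Put
$$\rho=\tanh\zeta,\qquad r=\tanh z,\qquad s=\sinh^2\zeta,\qquad c=\frac{1-r\rho}{1-\rho^2}\in[1,1+s].$$

In (8), take $v_1=c$ and $v_2=c(1-\rho^2)$. Let $h$ have frequency response $\rho H$, where $H$ is even with values in $[0,1]$. Condition (A1) concerns only the chains $1\to i\to j$ with $(i,j)\in\mu$. Their two gaps are
$$I_{ij|1}=\frac1{2\pi}\int_0^\pi\log(1+sH^2)\,d\omega,\qquad I_{1i|j}=\frac1{2\pi}\int_0^\pi\log\frac{1+sH^2}{\frac c{a^2+c}+sH^2}\,d\omega. \tag{16}$$

Let $Q$ be the law of $N$ independent Gaussian pairs with unit variances and correlation $r$. Then $\mathrm{KL}(Q\|P_0)=N\ell(z)$. The covariance of $P_1$ is block Toeplitz with symbol
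$$c\begin{pmatrix}1&\rho H\\ \rho H&1-\rho^2+\rho^2H^2\end{pmatrix}.$$
This symbol has determinant $c^2(1-\rho^2)$ and trace at most $2c$. So the eigenvalue condition of Lemma 4.7 holds with a constant depending only on $\zeta$.

For $H\equiv1$, direct substitution gives $\mathrm{KL}(Q\|P_1)=N\ell(\zeta-z)$. For general $H$, the covariance moves by $O_\zeta(\sqrt N\|1-H\|_2)$ in Frobenius norm, by Parseval's identity. Along the segment between the two covariances, the divergence has gradient $\frac12(\Sigma^{-1}-\Sigma^{-1}\Sigma_Q\Sigma^{-1})$, whose Frobenius norm is $O_\zeta(\sqrt N)$. Hence
$$\mathrm{KL}(Q\|P_1)\le N\big(\ell(\zeta-z)+C_\zeta\|1-H\|_2\big).$$
Suppose that
$$C_\zeta\|1-H\|_2<\varepsilon\xi/12. \tag{17}$$
By (15), the two divergences are then at most $(1+\varepsilon)N\tau$ and $(1+\varepsilon)N\beta$. For large $B$, Lemma 4.7 with $\lambda=\varepsilon^2/2$ rules out every $N\le(1-\varepsilon)N_*+O(1)$. It remains to choose $a$ and $H$ so that the networks belong to the class.

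*Part (b).* Since $\rho^2=1-e^{-2\ell(\zeta)}$, we may choose $\zeta$ with $2\rho^2\le\kappa$. Then $s<1$, $c\le2$ and $\kappa\ge2s/(1+s)\ge s$.

Take $H\equiv1$ and $a^2=K-1=\kappa/(1-\kappa)$. Then $a^2\ge cs/(1-s)$, that is, $c/(a^2+c)\le1-s$. So both gaps in (16) are at least $\ell(\zeta)>\xi$.

The signal-to-noise ratios $|\gamma|^2/(1-|\gamma|^2)$ of the edges are $a^2$, $a^2/c$, $\rho^2a^2$ and $s(a^2+c)/c\le sK$. All are at most $K-1$, so (A2) holds. Finally, $w\equiv0$.

*Part (c).* Start with $H=0$ on $[0,t]$, $H=1$ on $[2t,\pi]$ and $H$ linear in between. Choose $t>0$ so small that (17) holds and the first gap in (16) exceeds $\xi$. The second integrand in (16) is nonnegative, so the second gap is at least
$$\frac t{2\pi}\log\Big(1+\frac{a^2}{1+s}\Big).$$
Choose $a$ so that this exceeds $\xi$.

Now replace $H$ by a Fejér mean of sufficiently high degree $d$. Fejér means converge uniformly and stay in $[0,1]$, so all the strict inequalities persist, uniformly in $c\in[1,1+s]$. Delay every signal in $\mathcal V_2$ by $d$ steps. This makes all filters causal and changes no MI rate. The first $N$ samples of the delayed network are determined by $N+d$ consecutive samples of the undelayed one, so the lower bound still applies.

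The choices of $a$, $H$ and $d$ depend only on $(\xi,\varepsilon)$. All node and noise spectra are therefore bounded above and below by positive constants, which gives (A2) for some $K_0(\xi,\varepsilon)$. Also $w(1/B)=O(1/B)$, which gives (A3) for large $B$. ∎

### Proof of Proposition 4.2

Put $s=e^{2\xi}-1$. In (8), take $v_1=v_2=1$, $a^2=K-1$ and a scalar filter $h$ with $h^2=s/\kappa\le\kappa$. The edge signal-to-noise ratios are $a^2$, $h^2a^2$ and $h^2K$, all in $[sK,K-1]$. So (A2) holds, and $w\equiv0$.

Consider an edge with squared coherence $x$ on a path with at least two edges. By (2), the endpoints of the path have squared coherence at most $\kappa x$. The difference of the two MI rates is at least
$$\frac12\log\frac{1-\kappa x}{1-x}=\frac12\log\Big(1+\frac x{K(1-x)}\Big)\ge\frac12\log(1+s)=\xi.$$
Thus the full gap condition holds.

Let $b=\sqrt A/(\sqrt A+\sqrt B)$. Let $Q$ be the law of $N$ independent copies of $(U,\,bhU+U')$, where $U,U'$ are independent standard Gaussians. Then
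$$\mathrm{KL}(Q\|P_0)=\tfrac12Nb^2h^2,\qquad\mathrm{KL}(Q\|P_1)=\tfrac12N(1-b)^2h^2.$$
Lemma 4.7 rules out every $N\le(1-\varepsilon)\,2(\sqrt A+\sqrt B)^2/h^2$. Finally,
$$\frac2{h^2}=\kappa(\coth\xi-1)\ge\frac{\kappa(1-\xi)}\xi.\qquad∎$$
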